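# An Elementary Proof of Asymptotic Normality for Poisson Subsampling in the Partially Linear Additive Cox Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han et al. (2026) stated a conditional central limit theorem for a Poisson subsampling estimator in the partially linear additive Cox model. We give a short, self-contained proof that uses no empirical process theory. When subjects are listed by decreasing follow-up time, the error in linearizing the subsample score splits into a sum of orthogonal terms and a sum of ratio-estimator remainders, and second moments control both. One contraction argument then treats the decorrelated score equation. The proof allows a growing spline basis and also covers the two-step estimator. The original statement has no rate condition, and two counterexamples show that it is false without one. For a fixed, identifiable and correctly specified basis, our condition requires only that the subsample size diverge and be of smaller order than the squared pilot size.

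*Keywords:* Decorrelated score; Massive data; Ratio estimator; Survival data.

## 1 Introduction

When a dataset is too large for a model to be fitted conveniently, one may fit it to a small weighted subsample. Both inference and the choice of sampling probabilities then rest on a central limit theorem for the subsample estimator given the full data.

Such theorems are available for many models. Wang et al. (2018) treated logistic regression; Gao et al. (2024) used decorrelated scores for generalized linear models; and Shao et al. (2025) used orthogonal scores for partially linear models.

Survival data are harder, because each term of the Cox score contains a ratio computed from a whole risk set. Binder (1992) proposed a linearization of the weighted score. Lin (2000) and Breslow and Wellner (2007) justified such expansions in fixed dimension through weak convergence of weighted empirical processes. Keret and Gorfine (2023) and Zhang et al. (2024) developed optimal subsampling for the Cox model. Han et al. (2026) extended this line of work to the partially linear additive Cox (PLA-Cox) model of Huang (1999), using B-splines and a decorrelated score of the kind studied by Fang et al. (2017).

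In this article, we prove the main result of Han et al. (2026), their Theorem 1, for the same estimator and covariance matrix. As printed, that theorem places no lower bound on the pilot size and no requirement on the spline approximation, and in this form it is false. We therefore add one rate condition. The proof makes three simplifications. First, we reveal the sampling indicators in order of decreasing follow-up time and compute each risk-set average as if the failing subject had been selected. That average is then independent of the subject's own indicator. This removes the need for weak convergence, bounds uniform in time, and lower bounds on risk sets. Second, we write the decorrelated equation as a fixed-point equation, which gives existence, local uniqueness and linearization of its root together. The estimated projection matrix needs no separate analysis. Third, our constants do not depend on the dimension, and the only property of B-splines used is that they form a bounded vector.

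Beyond elementary inequalities, the proof of the theorem quotes only the Lindeberg–Feller theorem and the variance formula for counting process integrals. The proofs of Han et al. (2026) are in a supplement that we have not seen, and none of their results is used.

Section 2 describes the estimator and states the theorem. Section 3 treats the two-step algorithm and the need for the rate condition. Section 4 concludes. The proofs follow as Supplementary Material.

## 2 Poisson Subsampling Estimator and Its Limit Law

Let $T$ and $C$ be failure and censoring times that are independent given covariates $X\in\mathbb R^p$ and $Z\in[a,b]^q$. The data $\mathcal D_n$ are $n$ independent copies of $(X,Z,\Delta,Y)$, where $Y=T\wedge C$ and $\Delta=I(T\le C)$. The PLA-Cox hazard is
$$\lambda(t\mid X,Z)=\lambda_0(t)\exp\{\beta_0'X+g(Z)\},\qquad g(Z)=\sum_{j=1}^q g_j(Z_j),$$
with smooth $g_j$ and $Eg_j(Z_j)=0$. Write $N_i(t)=I(\Delta_i=1,Y_i\le t)$ and $\Lambda_0(t)=\int_0^t\lambda_0(u)du$, and fix $\tau>0$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $u^{\otimes2}=uu'$.

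We approximate $g(Z)$ by $\alpha'B(Z)$, using for each coordinate splines with $J$ interior knots, where $J$ may depend on $n$. Since B-splines sum to one, a normalization is needed to identify $\alpha$. We let $B$ consist of orthonormal contrasts of the B-splines of each coordinate, centered to have mean zero. Then $\|B\|\le2\sqrt q$ for every $J$.

Put $V_i=(X_i',B(Z_i)')'$ and $\theta=(\beta',\alpha')'$. For weights $w_i\ge0$, define
$$\ell_w(\theta)=-\frac1n\sum_{i:w_i>0}w_i\int_0^\tau\Big[\theta'V_i-\log\Big\{\frac1n\sum_jw_jI(Y_j\ge t)e^{\theta'V_j}\Big\}\Big]dN_i(t).$$
A Poisson subsample with inclusion probabilities $p_i$ has weights $w_i=\xi_i/p_i$, where the $\xi_i$ are independent Bernoulli$(p_i)$ variables. Three versions of $\ell_w$ occur.

* The full data criterion $\ell$ has $w_i=1$. Its minimizer is $\hat\theta=(\hat\beta_{\rm F}',\hat\alpha_{\rm F}')'$, and $H=\nabla^2\ell(\hat\theta)$.
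* The pilot criterion $\ell^{0*}$ has $p_i=r_0/n$. Its minimizer is $\tilde\theta_0=(\tilde\beta_0',\tilde\alpha_0')'$, and $\tilde H=\nabla^2\ell^{0*}(\tilde\theta_0)$.
* The final criterion $\ell^*$ is based on a fresh draw with $p_i=(r\pi_i)\wedge1$, where $\pi_i>0$ and $\sum_i\pi_i=1$.

The $\pi_i$ may depend on $\mathcal F_n$, the $\sigma$-field generated by the data and the pilot subsample. Theorem 1 of Han et al. (2026) concerns the case $r\pi_i\le1$.

Let $\hat W=H_{\beta\alpha}H_{\alpha\alpha}^{-1}$ and $\tilde W_0=\tilde H_{\beta\alpha}\tilde H_{\alpha\alpha}^{-1}$. The subsampling estimator $\tilde\beta$ solves
$$U^*(\beta)=\nabla_\beta\ell^*(\beta,\tilde\alpha_0)-\tilde W_0\nabla_\alpha\ell^*(\beta,\tilde\alpha_0)=0.\tag{1}$$
If there are several roots, we take the one nearest to $\tilde\beta_0$.

To describe its covariance, put $A=(I_p,-\hat W)$ and
$$\bar V(t)=\frac{\sum_jI(Y_j\ge t)e^{\hat\theta'V_j}V_j}{\sum_jI(Y_j\ge t)e^{\hat\theta'V_j}},\qquad
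\psi_i=A\int_0^\tau\{V_i-\bar V(t)\}\{dN_i(t)-I(Y_i\ge t)e^{\hat\theta'V_i}d\Lambda_0(t)\}.$$
With the inclusion probabilities of the final draw, let
$$\Psi=H_{\beta\beta}-\hat WH_{\alpha\beta},\qquad\Gamma=\frac1{n^2}\sum_{i=1}^n\frac{\psi_i^{\otimes2}}{p_i},\qquad\Sigma=\Psi^{-1}\Gamma\Psi^{-1}.$$
These are the matrices of Han et al. (2026). One product is transposed in their display of $\Psi$; we use the order in their estimator of $\Psi$.

Finally, define
$$\kappa=1/\lambda_{\min}(H),\qquad \rho=\min_\alpha\sup_z|g(z)-\alpha'B(z)|,$$
with $\kappa=\infty$ if $\hat\theta$ does not exist. We use the following conditions.

* **(C1)** $\Lambda_0(\tau)<\infty$ and $P(T\ge\tau)>0$.
* **(C2)** $X$ is bounded.
* **(C3)** $\Psi$ converges in probability to a nonsingular matrix.
* **(C4)** $\max_i(n\pi_i)^{-1}=O_P(1)$, $r_0=o(n)$ and $r=o(n)$.
* **(C5)** $\kappa^3\,(r^{-1}+r/r_0^2+\rho^2)=o_P(1)$.

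Conditions (C1)–(C4) are those of Han et al. (2026). Condition (C5) is the missing rate condition. Its terms ask that the subsample grow, that the pilot not be too small, and that the splines approximate $g$. Section 3 shows that none of the three terms can be deleted.

We say that $\zeta_n\to N(0,I)$ *conditionally on a $\sigma$-field in probability* if, for each bounded Lipschitz $\phi$, the conditional expectation of $\phi(\zeta_n)$ converges in probability to the normal expectation of $\phi$. By bounded convergence, this property passes to smaller $\sigma$-fields and is unaffected by adding an $o_P(1)$ term to $\zeta_n$.

**Theorem 1.** *Suppose (C1)–(C5) hold. Then $\tilde\beta$ exists with probability tending to one, and*
$$\Sigma^{-1/2}(\tilde\beta-\hat\beta_{\rm F})\xrightarrow{d}N(0,I)\tag{2}$$
*conditionally on $\mathcal F_n$, and hence on $\mathcal D_n$, in probability. Any sequence of roots of (1) within $o_P(1)$ of $\hat\beta_{\rm F}$ equals $\tilde\beta$ with probability tending to one.*

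**Remark 1.** If $\kappa=O_P(1)$ and $\rho=0$, then (C5) reads $r\to\infty$ and $r=o(r_0^2)$. For $J\to\infty$, the usual orders with regular knots, a regular design and twice continuously differentiable $g_j$ are $\kappa=O_P(J)$ and $\rho=O(J^{-2})$ (cf. Stone, 1985; Huang, 1999). With these orders, (C5) holds whenever $J^3=o\{\min(r,r_0^2/r)\}$.

## 3 Two-Step Subsampling and the Rate Condition

The two-step algorithm of Han et al. (2026) computes a probability vector $\pi^{\rm app}$ from the data and the pilot. It then samples with $\pi_i=(1-\delta)\pi_i^{\rm app}+\delta/n$ for a fixed $\delta\in(0,1)$. These probabilities are $\mathcal F_n$-measurable and satisfy $(n\pi_i)^{-1}\le1/\delta$. The conclusion of their Theorem 3 is therefore a special case of Theorem 1.

**Corollary 1.** *Under (C1)–(C5), the two-step estimator satisfies (2) conditionally on $(\mathcal D_n,\tilde\theta_0)$ in probability.*

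We now turn to the need for (C5). If $r$ stays bounded, a uniform subsample is empty with probability bounded away from zero, so the first term is needed. The next result deals with the other two.

**Proposition 1.** *In each of the following cases there is a PLA-Cox model with uniform sampling in which (C1)–(C4) hold and $\kappa=O_P(1)$, but no sequence of roots of (1) satisfies (2), even unconditionally:*

*(a) $\rho=0$ and $r=r_0^2\to\infty$;*

*(b) $\rho$ is a positive constant and $r=r_0\to\infty$.*

Thus $r=o(r_0^2)$ cannot be relaxed to $r=O(r_0^2)$. It says that the pilot error $r_0^{-1/2}$ is $o(r^{-1/4})$, the familiar requirement for orthogonal scores (Chernozhukov et al., 2018).

## 4 Concluding Remarks

We have derived the limit law of the PLA-Cox subsampling estimator from a moment bound for ratios and a contraction argument. The proof also shows that the single update $\tilde\beta_0-(\tilde H^{-1})_{\beta\beta}U^*(\tilde\beta_0)$ satisfies (2), so (1) need not be solved exactly.

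Two questions remain. First, we do not claim that the power of $\kappa$ in (C5) is optimal when $\kappa$ diverges. Second, the ordering argument uses nested risk sets, so left-truncated data would need a further idea.

## Supplementary Material: Proofs

### S.1 Notation

Fix $L$, independent of $n$, such that $\|V_i\|\le L$. The letter $K$ denotes constants that depend only on $L$, $\Lambda_0(\tau)$ and a bound on the linear predictors in use. The symbols $O_P$ and $o_P$ refer to the joint law of the data and both subsamples. Conditional moment bounds give such orders by Markov's inequality.

Label the subjects so that $Y_1\ge\dots\ge Y_n$, and put $d_i=N_i(\tau)$. Failure times are continuous, so almost surely the risk set at $Y_i$ is $\{1,\dots,i\}$ whenever $d_i=1$. Given linear predictors $\eta_1,\dots,\eta_n$, let $\mu_i^w$ and $\Omega_i^w$ be the mean and covariance of $V_j$ under the probabilities
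$$a_{ij}^w=w_je^{\eta_j}\Big/\sum_{k\le i}w_ke^{\eta_k},\qquad j\le i.$$
We omit the superscript when $w\equiv1$. For bounded predictors, $a_{ij}\le K/i$. At $\eta_j=\theta'V_j$,
$$\nabla\ell_w=-\frac1n\sum_iw_id_i(V_i-\mu_i^w),\qquad\nabla^2\ell_w=\frac1n\sum_iw_id_i\Omega_i^w.\tag{S1}$$
The score residuals that appear in Binder's (1992) linearization are
$$s_j=d_j(V_j-\mu_j)-\sum_{i\ge j}d_ia_{ij}(V_j-\mu_i).\tag{S2}$$

Let $\Pi=(I_p,0)$. We have $AH=\Psi\Pi$ and $\operatorname{tr}\Psi\le\operatorname{tr}H\le L^2$. Hence
$$AHA'=AH\Pi'=\Psi,\qquad\Pi H^{-1}=\Psi^{-1}A,\qquad\|A\|^2\le L^2\kappa,\qquad\kappa\ge L^{-2}.\tag{S3}$$

### S.2 Three lemmas

The first lemma is a standard convexity device; see Hjort and Pollard (1993) and Huang et al. (2013).

**Lemma 1.** *(a) If each $\eta_j$ changes by at most $\epsilon$, then each $a_{ij}^w$ stays between $e^{-2\epsilon}$ and $e^{2\epsilon}$ times its former value. So does $\Omega_i^w$, in the Loewner order. If $\epsilon\le1$, then $\mu_i^w$ and $\Omega_i^w$ change by at most $K\epsilon$ in norm.*

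*(b) Suppose $\nabla^2\ell_w(\theta)\succeq cI$ with $c>0$, and let $y$ be a vector with $x=\|y-\nabla\ell_w(\theta)\|/c\le1/(4L)$. Then $\nabla\ell_w(\theta+h)=y$ has exactly one solution $h$, and $\|h\|\le2x$.*

*Proof.* The claim for $a_{ij}^w$ is immediate and gives the norm bounds. The Loewner bound follows from $u'\Omega_i^wu=\min_t\sum_ja_{ij}^w(u'V_j-t)^2$.

By (a), the function $h\mapsto\ell_w(\theta+h)-y'h$ is strictly convex. Its outward radial derivative at $\|h\|=t$ is at least
$$c\int_0^te^{-2Lu}du-cx\ \ge\ c\Big(\frac t{1+2Lt}-x\Big).$$
This is positive for $t>2x$, which proves (b). ∎

The second lemma is the main step.

**Lemma 2.** *Fix the data and a point $\theta$ with $\max_j|\theta'V_j|\le K$. Let $w$ be Poisson subsampling weights with $m_w=n\min_ip_i\ge1$. Then, at $\theta$,*
$$E\Big\|\nabla\ell_w-\nabla\ell+\frac1n\sum_j(w_j-1)s_j\Big\|\le K\frac{1+\log m_w}{m_w},\tag{S4}$$
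$$E\|\nabla\ell_w-\nabla\ell\|+E\|\nabla^2\ell_w-\nabla^2\ell\|\le Km_w^{-1/2}.\tag{S5}$$

*Proof.* Let $f_{ij}$, $j\le i$, be fixed vectors or matrices with $\|f_{ij}\|\le K$ and $\sum_ja_{ij}f_{ij}=0$. Define $D_i$ by
$$\sum_{j<i}a_{ij}w_j(f_{ij}-D_i)+a_{ii}p_i^{-1}(f_{ii}-D_i)=0.\tag{S6}$$
Thus $D_i$ is the subsample average of the $f_{ij}$, computed as if subject $i$ had been selected. It satisfies $\|D_i\|\le K$ and *depends only on $w_1,\dots,w_{i-1}$*.

Put $\bar w_i=\sum_ja_{ij}w_j$, $\bar f_i=\sum_ja_{ij}w_jf_{ij}$ and $x_i=n/(im_w)$. The $w_j$ are independent, with mean one and variance at most $n/m_w$. Since $a_{ij}\le K/i$,
$$E(\bar w_i-1)^2+E\|\bar f_i\|^2\le Kx_i.$$
Replacing $p_i^{-1}$ by $w_i$ changes the left side of (S6) by at most $Kx_i$ and turns it into $\bar f_i-\bar w_iD_i$. As in the classical treatment of ratio estimators (Cochran, 1977), we obtain
$$\|D_i-\bar f_i\|\le|\bar w_i-1|\,\|D_i\|+Kx_i.$$
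If $x_i\le1$, using $\|D_i\|\le K$ on the right gives $E\|D_i\|^2\le Kx_i$. The Cauchy–Schwarz inequality then gives $E\|D_i-\bar f_i\|\le Kx_i$. Both expectations are at most $K$ in any case, so
$$E\|D_i\|^2+E\|D_i-\bar f_i\|\le K(x_i\wedge1).\tag{S7}$$
Comparison with integrals gives
$$\frac1n\sum_i(x_i\wedge1)\le\frac{1+\log m_w}{m_w},\qquad\frac1n\sum_ix_i^{1/2}\le2m_w^{-1/2}.\tag{S8}$$

Take $f_{ij}=V_j-\mu_i$. Then $\mu_i^w=\mu_i+D_i$ whenever $w_i>0$, and (S1)–(S2) give the exact identity
$$n(\nabla\ell_w-\nabla\ell)+\sum_j(w_j-1)s_j=\sum_i(w_i-1)d_iD_i+\sum_id_i(D_i-\bar f_i).$$
The terms of the first sum on the right are martingale differences. Its second moment is therefore at most $(n/m_w)\sum_iE\|D_i\|^2$. Now (S7)–(S8) prove (S4).

Let $D_i^{(2)}$ be the solution of (S6) for $f_{ij}=(V_j-\mu_i)^{\otimes2}-\Omega_i$. By (S1),
$$\begin{aligned}
n(\nabla\ell_w-\nabla\ell)&=-\sum_i(w_i-1)d_i(V_i-\mu_i)+\sum_iw_id_iD_i,\\
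n(\nabla^2\ell_w-\nabla^2\ell)&=\sum_i(w_i-1)d_i\Omega_i+\sum_iw_id_i(D_i^{(2)}-D_i^{\otimes2}).
\end{aligned}$$
In each line, the first sum has second moment at most $Kn^2/m_w$. Since $w_i$ is independent of $(D_i,D_i^{(2)})$, the second sum has expected norm at most $K\sum_ix_i^{1/2}$. This proves (S5). ∎

The last lemma concerns only the full data. It is needed because $\Gamma$ is defined through the true baseline hazard and is not assumed nonsingular.

**Lemma 3.** *Assume (C1)–(C3) and $\kappa^3(n^{-1}+\rho^2)=o_P(1)$, and evaluate $s_i$ at $\hat\theta$. Then*

*(a) $\max_i|\hat\theta'V_i|\le K$ with probability tending to one, and $\max_i\|\psi_i\|=O_P(\kappa^{1/2})$;*

*(b) $n^{-1}\sum_i\|As_i-\psi_i\|^2=o_P(1)$;*

*(c) $n^{-1}\sum_i\|\psi_i\|^2=O_P(1)$ and $\operatorname{tr}\Gamma^{-1}=O_P(r)$.*

*Proof.* Let $G^\circ$, $H^\circ$ and $s_i^\circ$ be the expressions (S1)–(S2) with $w\equiv1$ and the true, bounded predictors $\eta_i^\circ=\beta_0'X_i+g(Z_i)$. With $0/0=0$, put
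$$R_i(t)=I(Y_i\ge t)e^{\eta_i^\circ},\quad a_i(t)=\frac{R_i}{\sum_kR_k},\quad v_i(t)=V_i-\sum_ka_kV_k,\quad\Omega(t)=\sum_ia_iv_i^{\otimes2}.$$
In the original labelling, the processes $M_i=N_i-\int R_i\,d\Lambda_0$ are orthogonal martingales. For bounded predictable $F_i$ they satisfy (see Andersen and Gill, 1982)
$$E\Big\|\sum_i\int_0^\tau F_i\,dM_i\Big\|^2=E\sum_i\int_0^\tau\|F_i\|^2R_i\,d\Lambda_0.$$

Let $z_i(t)=\int_0^tv_i\,dM_i$ and $z_i=z_i(\tau)$. By (C1), $\|z_i(t)\|\le K$ on $[0,\tau]$. Since $\sum_iR_iv_i=0$ and $\sum_iR_i(v_i^{\otimes2}-\Omega)=0$, we have
$$nG^\circ=-\sum_iz_i,\qquad z_j-s_j^\circ=\sum_i\int_0^\tau a_jv_j\,dM_i,$$
and, by the product rule,
$$\sum_iz_i^{\otimes2}-nH^\circ=\sum_i\int_0^\tau\{z_i(t-)v_i'+v_iz_i(t-)'+v_i^{\otimes2}-\Omega\}\,dM_i.$$
Apply the variance formula to these three identities, using $\sum_ja_j^2\sum_iR_i=\sum_ja_jR_j\le K$ for the second. The result, which does not depend on the labelling, is
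$$\|G^\circ\|^2+\frac1n\sum_j\|z_j-s_j^\circ\|^2+\Big\|\frac1n\sum_iz_i^{\otimes2}-H^\circ\Big\|^2=O_P(n^{-1}).\tag{S9}$$

(a) Choose $\theta_n$ with $\max_i|\theta_n'V_i-\eta_i^\circ|\le\rho$. Lemma 1(a) and (S9) give $\|\nabla\ell(\theta_n)\|=O_P(n^{-1/2}+\rho)$. Apply Lemma 1(b) at $\hat\theta$ with $c=1/\kappa$ and $y=\nabla\ell(\theta_n)$. With probability tending to one, $\|\theta_n-\hat\theta\|\le2\kappa\|y\|$. Hence
$$\epsilon:=\max_i|\hat\theta'V_i-\eta_i^\circ|=O_P\{\kappa(n^{-1/2}+\rho)\}=o_P(\kappa^{-1/2}).$$
By Lemma 1(a), (C1) and (S3),
$$\max_i\|\psi_i-Az_i\|=O_P(\kappa^{1/2}\epsilon)=o_P(1).\tag{S10}$$
Both claims follow.

(b) For $\epsilon\le1$, Lemma 1(a) gives $\|s_j-s_j^\circ\|\le K\epsilon(1+\sum_{i\ge j}i^{-1})$. Moreover,
$$\sum_j\Big(\sum_{i\ge j}i^{-1}\Big)^2=\sum_{i,k\le n}\frac1{\max(i,k)}\le2n.$$
With (S9), this yields $n^{-1}\sum_j\|As_j-Az_j\|^2=O_P\{\kappa(\epsilon^2+n^{-1})\}=o_P(1)$. Now use (S10).

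(c) By Lemma 1(a), $H^\circ\preceq e^{2\epsilon}H$ and $\|H^\circ-H\|=O_P(\epsilon)$. Thus (S3), (S9) and (S10) give
$$\frac1n\sum_i\|Az_i\|^2\le e^{2\epsilon}\operatorname{tr}\Psi+o_P(1),\qquad\frac1n\sum_i\psi_iz_i'\Pi'=AH\Pi'+o_P(1)=\Psi+o_P(1).$$
The first relation and (S10) prove the first claim. The $z_i$ are bounded, so the second relation shows that, uniformly over unit vectors $u$,
$$u'\Psi u-o_P(1)\le\frac Kn\sum_i|u'\psi_i|\le K(r\,u'\Gamma u)^{1/2}.$$
The last step is the Cauchy–Schwarz inequality with $\sum_ip_i\le r$. Condition (C3) now gives the second claim. ∎

### S.3 Proof of Theorem 1

By Lemma 3(a), we may apply Lemma 2 at $\hat\theta$, where $\nabla\ell=0$. We apply it to the pilot given $\mathcal D_n$, with $m_w=r_0$. We also apply it to the final subsample given $\mathcal F_n$, where $1\le r/m_w=O_P(1)$ by (C4). Write $G^*=\nabla\ell^*(\hat\theta)$.

**Step 1: the score is asymptotically normal.** Let $\Xi=\Sigma^{-1/2}\Psi^{-1}$. Then $\Xi\Gamma\Xi'=I$ and $\|\Xi\|^2=\operatorname{tr}\Gamma^{-1}=O_P(r)$. We have
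$$-\Xi AG^*=\frac1n\sum_i(w_i-1)\Xi\psi_i+o_P(1).$$
Indeed, the remainder in (S4) contributes $O_P\{(\kappa/r)^{1/2}\log r\}=o_P(1)$. Replacing $As_i$ by $\psi_i$ contributes a term with conditional second moment $o_P(1)$, by Lemma 3(b).

Given $\mathcal F_n$, the terms $n^{-1}(w_i-1)\Xi\psi_i$ are independent and centered. Their norms have a common $\mathcal F_n$-measurable bound of order $O_P\{(\kappa/r)^{1/2}\}=o_P(1)$. Their covariances sum to
$$I-\frac1{n^2}\sum_i(\Xi\psi_i)^{\otimes2}=I+O_P(r/n).$$
Every subsequence has a further subsequence on which this bound tends to zero and this matrix tends to $I$ almost surely. Along it the Lindeberg–Feller theorem applies. Hence
$$-\Xi AG^*\xrightarrow{d}N(0,I)\quad\text{conditionally on $\mathcal F_n$ in probability.}\tag{S11}$$

**Step 2: all Hessians are close to $H$.** Put $m=r\wedge r_0$, $\gamma=\kappa m^{-1/2}$ and $\nu=(\kappa/m)^{1/2}$. By (C5) and (S3),
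$$\nu\le L\gamma=o_P(1),\qquad\gamma\nu=o_P(r^{-1/2}).$$
By (S5), both subsample gradients at $\hat\theta$ are $O_P(m^{-1/2})$, and both Hessians there lie between $\{1\pm O_P(\gamma)\}H$. Lemma 1(b) shows that $\tilde\theta_0$ exists with probability tending to one and that $\|\tilde\theta_0-\hat\theta\|=O_P(\gamma)$. By Lemma 1(a), throughout any ball about $\hat\theta$ of radius $O_P(\gamma)$,
$$(1-\omega)H\preceq\nabla^2\ell^*,\ \nabla^2\ell^{0*}\preceq(1+\omega)H,\qquad\omega=O_P(\gamma).\tag{S12}$$
Averages of these Hessians along segments obey the same bounds.

Write $\|h\|_H=(h'Hh)^{1/2}$. If symmetric matrices $H_1,H_2$ obey these bounds with $\omega\le1/2$, then conjugating by $H^{-1/2}$ shows that
$$\|H_1^{-1}y\|_H\le2\kappa^{1/2}\|y\|,\qquad\|(I-H_1^{-1}H_2)h\|_H\le4\omega\|h\|_H.\tag{S13}$$
Now $\tilde\theta_0-\hat\theta=-H_1^{-1}\nabla\ell^{0*}(\hat\theta)$ for an averaged pilot Hessian $H_1$. Hence $\|\tilde\theta_0-\hat\theta\|_H=O_P(\nu)$. Likewise $\|H^{-1}G^*\|_H=O_P(\nu)$.

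**Step 3: the root is the fixed point of a contraction.** Define
$$F(\beta)=\beta-\Pi\tilde H^{-1}\nabla\ell^*(\beta,\tilde\alpha_0).$$
Block inversion gives $F(\beta)=\beta-(\tilde H^{-1})_{\beta\beta}U^*(\beta)$, so the fixed points of $F$ are exactly the roots of (1). Since $\Pi H^{-1}\Pi'=\Psi^{-1}$, we have
$$\|\Pi h\|\le\|\Psi^{-1}\|^{1/2}\|h\|_H,\qquad\|\Pi'u\|_H\le L\|u\|.$$
The derivative of $F$ is $\Pi(I-\tilde H^{-1}\nabla^2\ell^*)\Pi'$. By (S13) and (C3), $F$ therefore has Lipschitz constant $O_P(\gamma)$ on any ball about $\tilde\beta_0$ of radius $O_P(\gamma)$.

Let $\bar H$ be the average of $\nabla^2\ell^*$ along the segment from $\hat\theta$ to $\tilde\theta_0$. Then
$$F(\tilde\beta_0)-\hat\beta_{\rm F}+\Pi H^{-1}G^*=\Pi(I-\tilde H^{-1}\bar H)(\tilde\theta_0-\hat\theta)+\Pi(I-\tilde H^{-1}H)H^{-1}G^*=O_P(\gamma\nu).\tag{S14}$$
In particular, $t_n:=\|F(\tilde\beta_0)-\tilde\beta_0\|=O_P(\nu)$.

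With probability tending to one, $F$ has Lipschitz constant at most $1/2$ on the closed ball of radius $2t_n$ about $\tilde\beta_0$. It then maps this ball into itself and has exactly one fixed point there. That point is the nearest root $\tilde\beta$, and
$$\tilde\beta-F(\tilde\beta_0)=F(\tilde\beta)-F(\tilde\beta_0)=O_P(\gamma\nu).$$
Together with (S14) and (S3), this gives
$$\Psi(\tilde\beta-\hat\beta_{\rm F})=-AG^*+o_P(r^{-1/2}).$$
Multiplying by $\Xi$ and using (S11) proves (2).

Finally, on any ball about $\hat\theta$ of radius $o_P(1)$, (S12) holds with $\omega=o_P(1)$. Thus $F$ has Lipschitz constant $o_P(1)$ between any two consistent roots, and they coincide with probability tending to one. ∎

### S.4 Proof of Proposition 1

In both examples $p=q=1$, $\beta_0=0$, $\lambda_0\equiv1$, $C\equiv\tau+1$ and $\pi_i=1/n$. The covariate $X$ is uniform on $\{-1,1\}$ and independent of $Z$. We use linear splines without interior knots, so that $B(Z)=Z$ after rescaling. Put $c=P(T\le\tau)$.

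**(a)** Let $Z$ be uniform on $\{-1,1\}$, and take $g=0$, $\tau=1$, $r_0=\lfloor n^{1/3}\rfloor$ and $r=r_0^2$.

Consider any of the three samples, with expected size $k\in\{n,r,r_0\}$. Given its index set, it is an independent sample from the population. Let $Q_t$ be the empirical law of $(X,Z)$ among its members at risk at time $t$, and let $Q$ be the uniform law on the four points. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_{t\le1}\|Q_t-Q\|=O_P(k^{-1/2})$.

Each risk-set covariance is a smooth function of $(Q_t,\theta)$. It equals $\operatorname{diag}(\cosh^{-2}\beta,\cosh^{-2}\alpha)$ when $Q_t=Q$. Hence, uniformly in $\|\theta\|\le1$,
$$\nabla^2\ell_w(\theta)=cI+O_P(k^{-1/2}+\|\theta\|^2).\tag{S15}$$
The gradient at zero is $O_P(k^{-1/2})$, as in (S9). Lemma 1(b) then gives $\hat\theta=O_P(n^{-1/2})$ and $\tilde\theta_0=O_P(r_0^{-1/2})$. So (C1)–(C4) hold, $\kappa=O_P(1)$ and $\tilde W_0=O_P(r_0^{-1/2})$. Lemma 3 and (S11) also hold, since their proofs do not use the term $r/r_0^2$. In particular, $r\Gamma=n^{-1}\sum_i\psi_i^2=O_P(1)$.

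Suppose that roots $\tilde\beta$ satisfy (2). Then $\tilde\beta-\hat\beta_{\rm F}=O_P(r^{-1/2})$, and expanding (1) about $\hat\theta$ with (S15) gives
$$\Sigma^{-1/2}(\tilde\beta-\hat\beta_{\rm F})=-\Xi AG^*+b_n+o_P(1),\qquad b_n=c\,\Gamma^{-1/2}\tilde W_0\tilde\alpha_0.$$
Since $b_n$ is $\mathcal F_n$-measurable, (S11) shows that the right side has characteristic function $e^{-t^2/2}Ee^{\mathrm itb_n}+o(1)$. Thus (2) forces $b_n=o_P(1)$, and so $r_0\tilde W_0\tilde\alpha_0=o_P(1)$.

To first order at $(Q,0)$, the off-diagonal entry of the risk-set covariance is the mean of $XZ$ under $Q_t$. Let $\hat\Lambda_j$ be the pilot Nelson–Aalen estimator at $Y_j\wedge1$. Interchanging sums in (S1) and using (S15), we obtain
$$c\sqrt{r_0}\,\tilde\alpha_0=r_0^{-1/2}\sum_jZ_j(d_j-\hat\Lambda_j)+o_P(1),\qquad c\sqrt{r_0}\,\tilde W_0=r_0^{-1/2}\sum_jX_jZ_j\hat\Lambda_j+o_P(1),$$
where the sums run over the pilot. Given its index set and the times, each is a weighted sum of independent random signs. Also $\max_j|\hat\Lambda_j-(Y_j\wedge1)|=o_P(1)$. Each therefore has a nondegenerate normal limit. Neither limit has an atom at zero, so the product is not $o_P(1)$. This is a contradiction.

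**(b)** Let $Z$ be uniform on $[-1,1]$, and take $g(z)=z^2-1/3$ and $r=r_0=\lfloor n^{1/2}\rfloor$.

The law of the data is unchanged by reversing the sign of $X$ or of $Z$. By the Glivenko–Cantelli theorem, the risk-set means at $\theta=0$ thus tend to zero uniformly on $[0,\tau]$, and $\nabla\ell(0)=o_P(1)$. Also, $\nabla^2\ell(0)$ tends to a positive definite diagonal matrix. By Lemma 1, $\hat\theta\to0$ and $A\to(1,0)$ in probability, $\kappa=O_P(1)$, and (C1)–(C4) hold.

Let $\Lambda$ be the marginal cumulative hazard of $T$. Uniformly in $j$,
$$As_j=X_j\{d_j-\Lambda(Y_j\wedge\tau)\}+o_P(1),\qquad\psi_j=X_j\{d_j-(Y_j\wedge\tau)\}+o_P(1).$$
The conclusions of Lemma 3 therefore hold if $\psi_j$ is replaced by $As_j$ everywhere, including in $\Gamma$. Section S.3 uses $\rho$ only through that lemma, so the conclusions of Theorem 1 hold after this replacement. With the original $\Sigma$, the limiting variance of the left side of (2) is consequently
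$$\frac{E\{I(T\le\tau)-\Lambda(T\wedge\tau)\}^2}{E\{I(T\le\tau)-(T\wedge\tau)\}^2}.$$

As $\tau\to\infty$, the numerator tends to one, because $\Lambda(T)$ is unit exponential. The denominator tends to $1+2E(\zeta^2-\zeta)$, where $\zeta=e^{-g(Z)}$. Jensen's inequality gives $E\zeta>1$, and hence $E\zeta^2>E\zeta$. For a large fixed $\tau$ the ratio is thus below one, and (2) fails for $\tilde\beta$. Any other roots satisfying (2) would be consistent, and would therefore equal $\tilde\beta$ with probability tending to one. ∎
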